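# Only Flat Directions Compress: The Exact Size of Lossless Fréchet Messages in Federated Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

GeoEvo replaces a client's squared distances to $K$ neighbors by the squared distance to one Fréchet prototype. On a Euclidean modality block this loses only a constant. We ask how much the server must send when the structure space is curved and any continuous encoding is allowed. For every closed or homogeneous Riemannian $n$-manifold, the answer is exactly
$$e+K(n-e)$$
real coordinates, where $e$ is the dimension of the largest Euclidean factor. It is therefore optimal to average on that factor and forward everything else. On homogeneous spaces the law persists in arbitrarily small balls, with $e$ taken from the universal cover. The proof rests on a splitting theorem that needs no curvature assumption: one compressible direction per point forces a Euclidean factor. A curved, inhomogeneous Hadamard space with messages of bounded size shows that curvature alone is not the obstruction.

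## 1. Introduction

Wang et al. (2026) model personalized multimodal federated learning as a potential game. Clients map their parameters into a common metric space and pay for their squared distances to neighbors on shared modalities. Evaluating these couplings directly takes quadratically many exchanges. Their solver, GeoEvo, instead sends each client one Fréchet mean of its neighbors.

That game is defined on a general metric space, but the compression is analyzed in Euclidean coordinates, through the parallel-axis identity (their Lemma C.8). Many representations are not Euclidean: normalized embeddings, subspaces, covariance matrices and distributions under the Fisher metric all lie on curved manifolds. There the identity fails. A better summary might still exist, such as a few prototypes or a mean with higher moments.

This raises the question: *what is the smallest message from which a client can recover its exact coupling?* The rank of the squared-distance kernel does not settle it. Infinite rank forces only one new coordinate per neighbor, while each neighbor has $n$ coordinates. Closing this gap requires ruling out compression one direction at a time.

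We make three contributions. (i) **Exact Size.** We determine the minimal message dimension for every $K$ and all positive weights, on every closed or homogeneous manifold. (ii) **Directional Rigidity.** We show that a single compressible direction splits off a line from a homogeneous manifold. This covers non-symmetric spaces with no known distance formula. (iii) **Consequences and Limits.** We obtain the exact cost under modality masks, the leading term of the bit complexity, and the memory needed to update a Karcher mean exactly. We also exhibit a curved space on which the law fails.

## 2. Problem Formulation

### 2.1. Lossless Messages

We first treat one client and one modality; masks return in Corollary 4.3. The structure space $\mathcal Z$ is a connected, complete, smooth Riemannian manifold of dimension $n\ge1$. It is *closed* if it is compact without boundary, and *homogeneous* if its isometry group is transitive.

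The $K\geq1$ neighbors upload $\mathbf y=(y_1,\dots,y_K)$ and have fixed public weights $\omega_j>0$, with sum $\bar\omega$. The client's coupling is
$$\Phi_{\mathbf y}=\sum_{j=1}^K\omega_jF_{y_j},\qquad F_y(x)=\tfrac12 d^2(x,y).$$

**Definition 2.1** (Lossless Message). Let $\Omega\subseteq\mathcal Z$ be nonempty and open. A *lossless message* is a continuous map $S:\Omega^K\to Q$ into a topological manifold such that
$$S(\mathbf y)=S(\mathbf y')\quad\Longrightarrow\quad \Phi_{\mathbf y}-\Phi_{\mathbf y'}\text{ is constant on }\Omega.$$
Let $q_K(\Omega)$ be the least possible value of $\dim Q$.

This is exactly what a client needs to rank candidates by its true payoff, whatever its local loss. If $\Phi_{\mathbf y}-\Phi_{\mathbf y'}$ takes different values at two points, some local loss makes the two payoffs order those points oppositely.

### 2.2. The Euclidean Factor

**Definition 2.2** (Euclidean Rank). A smooth function is *affine* if its Hessian vanishes. Let $e(\mathcal Z)$ be the dimension of the space of affine functions modulo constants.

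Affine functions have parallel gradients, whose flows give the standard splitting
$$\mathcal Z=\mathbb R^{e}\times\mathcal Z_0,\qquad e=e(\mathcal Z),\qquad e(\mathcal Z_0)=0.\tag{1}$$
A closed manifold has $e=0$. If $\mathcal Z$ is homogeneous, so is $\mathcal Z_0$, because isometries permute the common level sets of the affine functions.

## 3. Methodology

### 3.1. Reference Protocol: Average and Forward

Write $y_j=(a_j,y_j^0)$ according to (1), and put $\bar a=\bar\omega^{-1}\sum_j\omega_ja_j$.

**Proposition 3.1** (Upper Bound). *The message $(\bar a,y_1^0,\dots,y_K^0)$ is lossless and has dimension $e+K(n-e)$.*

*Proof.* Expanding the Euclidean squares gives
$$\Phi_{\mathbf y}(a,x)=\tfrac{\bar\omega}{2}|a-\bar a|^2+\Phi_{\mathbf y^0}(x)+\text{const}.\qquad\square\tag{2}$$

### 3.2. Compressible Directions

Moving a neighbor $y$ in the direction $X$ changes $F_y$ at the rate $-\ell_{y,X}$, where
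$$\ell_{y,X}(x)=\langle X,\log_yx\rangle .$$
This function is smooth off the cut locus $\operatorname{Cut}(y)$, a closed null set, and its gradient at $y$ is $X$. We identify functions that agree almost everywhere on $\Omega$. For $y\in\Omega$, the space $\mathcal L_y=\{\ell_{y,X}:X\in T_y\mathcal Z\}$ then has dimension $n$.

**Definition 3.2** (Compressibility). The set $\Omega$ is *compressible* if some finite-dimensional space $U\subset C^\infty(\Omega)$ satisfies $\mathcal L_y\cap U\ne0$ for every $y\in\Omega$.

Only one direction is required at each point, and it may vary arbitrarily with the point. Write $\operatorname{osc}_\Omega f=\sup_\Omega f-\inf_\Omega f$.

**Lemma 3.3** (Incompressibility Separates Uploads). *If $\Omega$ is not compressible, then for every $K$ there are a nonempty open set $C\subset\Omega^K$ and $c>0$ such that*
$$\operatorname{osc}_\Omega(\Phi_{\mathbf y}-\Phi_{\mathbf y'})\ge c\,d(\mathbf y,\mathbf y')\qquad(\mathbf y,\mathbf y'\in C).\tag{3}$$

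*The proof is in Appendix B.*

## 4. Theoretical Analysis

### 4.1. Directional Rigidity

Call a ball *small* if $d^2$ is smooth on its product with itself.

**Theorem 4.1** (One Compressible Direction Splits a Line).

1. *No closed manifold is compressible.*
2. *If $\mathcal Z$ is homogeneous and compressible, then $e(\mathcal Z)\ge1$.*
3. *If $\mathcal Z$ is homogeneous and simply connected and contains a compressible small ball, then $e(\mathcal Z)\ge1$.*

The proof occupies Appendix C. Part 1 is a maximum principle. For parts 2 and 3, we first find a normal coordinate whose isometric translates span a finite-dimensional space. Recurrence of the geodesic flow shows that its gradient has constant length. Nilpotent parts of Killing fields then produce a nonconstant affine function.

### 4.2. Exact Message Dimension

**Theorem 4.2** (Main Result). *Let $\mathcal Z$ be closed or homogeneous, and let $e=e(\mathcal Z)$. For every $K\ge1$ and all positive weights,*
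$$q_K(\mathcal Z)=e+K(n-e).$$
*If $\mathcal Z$ is homogeneous and its universal cover has Euclidean rank $\tilde e$, then*
$$q_K(\Omega)\ge\tilde e+K(n-\tilde e)$$
*for every nonempty open $\Omega$, with equality when $\Omega$ has sufficiently small diameter.*

*Proof.* By Theorem 4.1, the factor $\mathcal Z_0$ is a point or is not compressible. In the second case, let $\mathbf y^0$ range over the open set from Lemma 3.3. Fix $a_2,\dots,a_K$ and let $a_1$ range over a ball. By (2), inequality (3) holds on this family of uploads, which is a manifold of dimension $e+K(n-e)$. Every lossless message is injective on it, so invariance of domain gives the lower bound. Proposition 3.1 attains it.

For the local statement, note that a lossless message remains lossless when $\Omega$ shrinks. Every $\Omega$ contains an open set isometric to a product of small balls in the splitting (1) of the universal cover. The same argument applies there, using part 3 of Theorem 4.1. A set of sufficiently small diameter lifts isometrically to the cover, where Proposition 3.1 gives equality. $\square$

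### 4.3. Consequences

**Corollary 4.3** (Modality Masks). *Let the structure space be a product of closed or homogeneous blocks, with dimensions $n_m$ and Euclidean ranks $e_m$. Suppose $K_m$ neighbors share modality $m$ with the client. The least dimension of a lossless message for the masked coupling is*
$$\sum_{m:\,K_m\ge1}\bigl(e_m+K_m(n_m-e_m)\bigr).$$

*Proof.* The coupling is a sum of functions of separate blocks, so it determines each summand up to a constant. For the lower bound, take the product of the families used in Theorem 4.2. For the upper bound, concatenate the messages. $\square$

Thus one non-Euclidean block shared by all clients makes the total downlink quadratic in the number of clients, for any lossless protocol with a separate message per client.

**Corollary 4.4** (Bits). *Let $\Omega$ be a closed manifold, or an open set of sufficiently small diameter in a homogeneous manifold. Allow any encoder, continuous or not, whose decoded output satisfies $\operatorname{osc}_\Omega(\widehat\Phi-\Phi_{\mathbf y})\le\varepsilon$. For fixed $K$ and weights, the optimal worst-case length is $q_K(\Omega)\log_2(1/\varepsilon)+O(1)$ bits as $\varepsilon\to0$.*

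*Proof.* Put $q=q_K(\Omega)$. By (3), there are at least $c'\varepsilon^{-q}$ couplings whose pairwise differences have oscillation above $2\varepsilon$. They need distinct codewords. Conversely, the message of Proposition 3.1 ranges over a bounded subset of a complete $q$-manifold, and the coupling modulo constants is Lipschitz in it. A net with $O(\varepsilon^{-q})$ points suffices. $\square$

**Corollary 4.5** (Updating a Karcher Mean). *Let $\mathcal Z$ be a homogeneous Hadamard manifold. Suppose a continuous summary $S(\mathbf y)$, together with any further point $y_0$ of weight $\omega_0>0$, determines the weighted Fréchet mean of all $K+1$ points. The least dimension of such a summary is $e+K(n-e)$.*

*Proof.* Lossless messages suffice. Conversely, suppose $S(\mathbf y)=S(\mathbf y')$ and fix $x$. For $y_0=\exp_x(\nabla\Phi_{\mathbf y}(x)/\omega_0)$, the point $x$ is critical for the strictly convex function $\Phi_{\mathbf y}+\omega_0F_{y_0}$, so it is the mean. It is then also the mean for $\mathbf y'$, which gives $\nabla\Phi_{\mathbf y'}(x)=\nabla\Phi_{\mathbf y}(x)$. Hence $S$ is lossless. $\square$

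## 5. Worked Examples

**Standard Structure Spaces.** Theorem 4.2 gives the following exact dimensions.

| Structure space | Whole space | Sufficiently small open set |
|---|---|---|
| $\mathbb R^n$ | $n$ | $n$ |
| Flat torus $\mathbb T^n$ | $nK$ | $n$ |
| $\mathbb S^n$ or $\mathbb H^n$, $n\ge2$ | $nK$ | $nK$ |
| Poses, $\mathbb R^3\times SO(3)$ | $3+3K$ | $3+3K$ |
| Positive definite $p\times p$ matrices, affine-invariant metric | $1+K\bigl(\tfrac{p(p+1)}2-1\bigr)$ | same |
| Gaussians on $\mathbb R^p$, Fisher metric | $K\tfrac{p(p+3)}2$ | same |

For covariance matrices, only the log-determinants can be averaged.

In the last row, the affine group acts transitively by isometries. For each unit vector $a$, the Gaussians $N(ta,I+saa^\top)$ with $s>-1$ form a totally geodesic hyperbolic plane: it is a factor of the fixed set of the orthogonal stabilizer of $a$. Affine functions are constant on these planes, whose tangent spaces span the tangent space at $N(0,I)$. Hence $e=0$.

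**A Curved Space That Compresses.** For $p\ge3$, give $\{xx^\top:x\in\mathbb R^p\}$ the nuclear-norm distance. The difference of two such matrices has at most one positive and one negative eigenvalue. Therefore
$$d^2(A,B)=(\operatorname{tr}A+\operatorname{tr}B)^2-4\operatorname{tr}(AB)=r^2+s^2-2rs\cos2\theta,$$
where $r,s$ are the traces and $\theta\in[0,\pi/2]$ is the angle between the ranges. This formula is known in phase retrieval (Balan & Zou, 2016).

The first expression shows that $\sum_j\omega_jA_j$ is a lossless message, of dimension $p(p+1)/2$ for every $K$. The second identifies the space as the Euclidean cone over real projective space of curvature $1/4$. That link has injectivity radius $\pi$, so it is CAT(1) and the cone is CAT(0) (Bridson & Haefliger, 1999, II.4.16 and II.3.14).

Away from its apex the cone is a Riemannian manifold, with curvature $-3/(4r^2)$ on planes orthogonal to the rays. Its curvature nullity is the radial line field, which is not parallel, so it has no local Euclidean factor. The local statement of Theorem 4.2 is therefore false without homogeneity.

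## 6. Conclusion

On closed and homogeneous structure spaces, Euclidean averaging accounts for all lossless compression of the coupling. The lower bounds concern exact or high-precision communication. They leave room for short approximate messages at a fixed error, which is how GeoEvo uses its prototype. We do not know whether $q_K(\mathcal Z)=e+K(n-e)$ holds for every complete smooth manifold.

# A. Related Works

### A.1. Federated Aggregation on Manifolds

Riemannian federated methods aggregate by tangent-space means (Li & Ma, 2022) or by projection (Pautrel et al., 2026). Wang et al. (2026) bound the error of their prototype under Euclidean masks. These works analyze particular summaries, whereas Theorem 4.2 minimizes over all continuous summaries.

### A.2. Sufficient Statistics

On a homogeneous space with equal weights, $\Phi_{\mathbf y}$ is, up to scale and a constant, the negative log-likelihood of a Riemannian Gaussian with known spread (Said et al., 2016). A lossless message is then a statistic that determines the likelihood ratios.

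The Darmois–Koopman–Pitman theorem concerns when such statistics have bounded dimension. Barankin & Katz (1959) express the minimal dimension in smooth models as the rank of a matrix of mixed derivatives. The immersion step in Lemma 3.3 is that classical idea, which also underlies Terracini's lemma. Our contribution is to evaluate the rank exactly, including in the presence of cut loci.

### A.3. Rigidity of Squared Distances

Balov (2008) gives criteria for metric kernels to have finite rank. Kroshnin et al. (2025) study the signatures of squared-distance matrices and pseudo-Euclidean embeddings. Feragen et al. (2015) derive flatness from positive definiteness of all geodesic Gaussian kernels. These conditions involve the whole kernel. Theorem 4.1 constrains only one directional derivative per point, and we know of no earlier result under that hypothesis.

Combining recurrence with algebraic group actions, as in Appendix C.4, is a technique from Borel density arguments (Furstenberg, 1976; Zimmer, 1984).

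# B. Appendix for the Methodology

We use the standard facts that the cut relation is closed and symmetric, and that $\log_yx$ is jointly smooth off it.

**Proof of Lemma 3.3.**

*Step 1: for every $K$, some sum $\mathbb R+\mathcal L_{y_1}+\dots+\mathcal L_{y_K}$ is direct.* Suppose otherwise, and let $U_0$ be a direct sum of this form with the most terms. For each $y\in\Omega$ we can choose a unit vector $X_y$ with $\ell_{y,X_y}\in U_0$. Among full-measure sets $A\subset\Omega$, choose one minimizing the dimension of
$$U=\operatorname{span}\{\ell_{y,X_y}:y\in A\}.$$

For any $x\in\Omega$, the set $A\setminus\operatorname{Cut}(x)$ also has full measure, so it spans the same space $U$. Its functions are smooth near $x$. Every element of $U$ therefore has a smooth representative near every point, and these representatives patch together. Thus $U\subset C^\infty(\Omega)$.

Given any $y\in\Omega$, choose $y_i\in A$ with $(y_i,X_{y_i})\to(y,X)$. The corresponding functions converge pointwise to $\ell_{y,X}$ off $\operatorname{Cut}(y)$. Evaluation at finitely many points of this dense set is injective on $U$, so they converge in $U$. Hence $0\neq\ell_{y,X}\in U$. This makes $\Omega$ compressible, a contradiction.

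*Step 2: immersion.* Fix $\mathbf y$ as in Step 1. Choose $x_0,\dots,x_r\in\Omega$ outside the cut loci of the $y_j$ so that evaluation at these points is injective on the direct sum. The map
$$\Psi(\mathbf y')=\bigl(\Phi_{\mathbf y'}(x_i)-\Phi_{\mathbf y'}(x_0)\bigr)_{i=1}^r$$
is smooth near $\mathbf y$. If $d\Psi_{\mathbf y}(X_1,\dots,X_K)=0$, then $h=\sum_j\omega_j\ell_{y_j,X_j}$ takes a single value at all the $x_i$. So $h$ is constant, and directness gives $X_j=0$ for all $j$. Thus $\Psi$ is bi-Lipschitz near $\mathbf y$, which gives (3). $\square$

# C. Appendix for the Theoretical Analysis

### C.1. Closed Manifolds

Suppose $\mathcal Z$ is closed and some $\ell_{y,X}$ with $X\ne0$ has a smooth representative $f$. At a maximum point $x$ we have $f(x)>0$. Let $\gamma:[0,1]\to\mathcal Z$ be a minimizing geodesic from $y$ to $x$. Then $f(\gamma(t))=t\langle X,\dot\gamma(0)\rangle$ for $t<1$, and by continuity for $t=1$. Hence $df_x(\dot\gamma(1))=f(x)>0$, which is impossible at a maximum. This proves part 1 of Theorem 4.1.

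**Notation.** From now on we assume the hypotheses of part 2 or part 3, and $\Omega$ denotes the compressible set. Let $G$ be the identity component of the isometry group and $\mathfrak g$ the Killing fields, acting on functions by differentiation. The group $G$ is transitive and the metric is real analytic. For $V\in\mathfrak g$,
$$VF_y=\ell_{y,V(y)},\qquad V\langle\nabla f,\nabla h\rangle=\langle\nabla Vf,\nabla h\rangle+\langle\nabla f,\nabla Vh\rangle.\tag{4}$$
Call $f$ *linear at $o$* if $f\circ\exp_o$ is a linear form on all of $T_o\mathcal Z$.

We use three standard facts.

**(F1)** A Lie algebra of real matrices, each semisimple with imaginary spectrum, generates a bounded group. Indeed, $-\operatorname{tr}(AB)$ is an invariant inner product, so the algebra is the sum of its center and a compact semisimple algebra. The center is simultaneously diagonalizable over $\mathbb C$, and Weyl's theorem covers the other summand.

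**(F2)** When a real algebraic group acts algebraically on a Grassmannian, orbits are locally closed, and each is homeomorphic to the quotient by its stabilizer (Zimmer, 1984, Theorems 3.1.3 and 2.1.14).

**(F3)** A real algebraic group contains the unipotent part of each of its elements (Borel, 1991, §4.4).

### C.2. An Invariant Space of Functions

**Lemma C.1** (A Finite Normal Coordinate). *There is a nonzero analytic function on $\mathcal Z$, linear at some point $o$, whose $G$-translates span a finite-dimensional space.*

*Proof.* For a finite-dimensional $U\subset C^\infty(\Omega)$, put $D^U_y=\{X:\ell_{y,X}\in U\}$.

*Regularity.* Fix $y_0$. Choose finitely many $x_i\in\Omega\setminus\operatorname{Cut}(y_0)$ at which evaluation is injective on $U+\mathcal L_{y_0}$. The linear map
$$T_y\mathcal Z\oplus U\ni(X,f)\longmapsto\bigl(\ell_{y,X}(x_i)-f(x_i)\bigr)_i$$
depends smoothly on $y$ near $y_0$. Its kernel contains the graph $\{(X,\ell_{y,X}):X\in D^U_y\}$, with equality at $y_0$. Hence $\dim D_y^U$ is upper semicontinuous. On an open set where this dimension is constant, the graph is a smooth bundle.

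*A maximal choice.* Choose $U$ and a nonempty open $O\subset\Omega$ maximizing $m=\min_{y\in O}\dim D_y^U$. Compressibility gives $m\ge1$. Shrink $O$ so that the dimension equals $m$ throughout. Then replace $U$ by the span of the $\ell_{y,X}$ with $y\in O$ and $X\in D^U_y$.

*Invariance.* Let $X$ be a smooth local section of $D^U$ over $O$, and let $W\in\mathfrak g$ have flow $\varphi_s$. Since $\varphi_s$ is an isometry,
$$\ell_{\varphi_sy,X(\varphi_sy)}(\varphi_sx)=\ell_{y,(\varphi_s^*X)(y)}(x).$$
Differentiating at $s=0$ gives
$$\frac{d}{ds}\Big|_{0}\ell_{\varphi_sy,X(\varphi_sy)}+W\ell_{y,X(y)}=\ell_{y,[W,X](y)}.\tag{5}$$
The first term lies in $U$, so $[W,X](y)\in D_y^{U+WU}$. By maximality, $D_y^{U+WU}=D_y^U$ for a dense set of $y\in O$. By continuity, $[W,X]$ is a section of $D^U$. Now (5) gives $WU\subset U$.

*Globalization.* Fix $o\in O$ and a nonzero $\ell_{o,X}\in U$. For $f\in U$, the function $s\mapsto(e^{-sW}f)(\varphi_sx)$ has zero derivative. Hence $f(\varphi_sx)=(e^{sW}f)(x)$ as long as the flow stays in $\Omega$.

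If $\Omega=\mathcal Z$, this shows that $U$ is $G$-invariant. Its elements are matrix coefficients of a finite-dimensional representation, so they are analytic.

In part 3, write $\mathcal Z=\tilde G/\tilde H$, where $\tilde G$ is the universal cover of $G$. The stabilizer $\tilde H$ of $o$ is connected, because $\mathcal Z$ is simply connected. The action of $\mathfrak g$ on $U$ integrates to a right action $\rho$ of $\tilde G$. Evaluation at $o$ is $\tilde H$-invariant, since the corresponding fields vanish at $o$. So $go\mapsto(\rho(g)\ell_{o,X})(o)$ is a well-defined analytic function. It agrees with $\ell_{o,X}$ near $o$, and its translates span a finite-dimensional space.

In both cases the value at $\exp_ov$ is $\langle X,v\rangle$ for small $v$, and hence for all $v$ by analyticity. $\square$

### C.3. Growth

Let $E$ be the span of the constants and the translates from Lemma C.1. Write $\rho(g)f=f\circ g$ and $F=F_o$, and define
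$$E_o=\{f\in E:f\text{ is linear at }o\},\qquad D=\{\nabla f(o):f\in E_o\}\ne0,\qquad\mathfrak l=\{V\in\mathfrak g:V(o)\in D\}.$$
Elements of $E$ are determined by their restrictions to a normal ball about $o$, and we read identities involving $F$ on that ball. By (4),
$$V\in\mathfrak l\iff VF\in E,\qquad E_o=\mathfrak lF.\tag{6}$$
In particular, $\mathfrak l$ is a subalgebra.

A function that is linear at some point grows at most linearly with distance, so every $f\in E$ does too. Nonzero elements of $E_o$ are unbounded, so $\mathcal Z$ is noncompact. Let $E_b$ be the kernel of the $G$-invariant seminorm
$$f\longmapsto\limsup_{x\to\infty}\frac{|f(x)|}{d(o,x)}.$$

**Lemma C.2** (Two Bounded Layers). *The actions of $G$ on $E_b$ and on $E/E_b$ are bounded. In particular, functions in $E_b$ are bounded.*

*Proof.* The seminorm induces an invariant norm on $E/E_b$. A Killing flow moves each point at constant speed. So for $f\in E_b$ and $W\in\mathfrak g$, we have $(e^{tW}f)(x)=o(|t|)$ at every $x$ as $t\to\pm\infty$. Hence $W|_{E_b}$ is semisimple with imaginary spectrum, and (F1) applies. $\square$

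Fix invariant inner products on the two layers. Let $\Gamma\supset\rho(G)$ be the real algebraic group of automorphisms of $E$ that preserve $E_b$ and are orthogonal on both layers. Its unipotent elements are $1+\nu$, where
$$\nu\in\mathfrak n:=\{\nu\in\operatorname{End}E:\nu E\subset E_b,\ \nu E_b=0\}.$$
Every $W\in\mathfrak g$ has imaginary spectrum on $E$, has nilpotent part in $\mathfrak n$, and satisfies $[W,\mathfrak n]\subset\mathfrak n$.

### C.4. Recurrence

**Lemma C.3** (Constant Gradient Length). *Every $\ell\in E_o$ has constant $|\nabla\ell|$, and $E_o+\mathbb R$ is $\mathfrak l$-invariant.*

*Proof.* Write $\ell=VF$ with $V\in\mathfrak l$, and put $u=V\ell\in E$. Applying $V$ twice to $|\nabla F|^2=2F$ gives $\langle\nabla u,\nabla F\rangle+|\nabla\ell|^2=u$. Along a unit-speed geodesic $\gamma$ from $o$ this reads
$$t\,u'-u+|\nabla\ell|^2=0,\tag{7}$$
where a prime denotes the derivative along $\gamma$. By analyticity, (7) holds for all $t\in\mathbb R$.

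*Step 1: pass to a unimodular group.* Let $G_1=\ker\rho$, and let $H$ be the compact stabilizer of $o$. The projection
$$\mathcal Z\to\bar{\mathcal Z}=G/G_1H$$
has the $G_1$-orbits as fibers, and it is a Riemannian submersion for the quotient metric. Functions in $E$ and the inner products of their gradients descend. Geodesics lift horizontally, so (7) also holds on $\bar{\mathcal Z}$.

The connected group $\bar G=G/G_1$ acts transitively and isometrically on $\bar{\mathcal Z}$, with compact stabilizers. Its Lie algebra acts faithfully on $E$ with imaginary spectra. Its adjoint operators therefore have imaginary spectra and zero trace, so $\bar G$ is unimodular. Steps 2–5 take place on $\bar{\mathcal Z}$, with base point $\bar o$.

*Step 2: find recurrent geodesics.* On the unit tangent bundle, choose a compactly supported continuous $\chi\ge0$ with $\int_{\bar G}\chi(g\xi)\,dg=1$ for all $\xi$. For a $\bar G$-invariant continuous $f$, the Liouville integral of $f\chi$ does not depend on $\chi$, by Fubini's theorem and unimodularity. Composing $\chi$ with the geodesic flow gives another admissible choice.

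These integrals therefore define a finite flow-invariant measure of full support on the compact quotient of the unit tangent bundle by $\bar G$. By Poincaré recurrence, a dense set of unit vectors $\xi$ at $\bar o$ admit $s_i\to\infty$ and $g_i\in\bar G$ with
$$\xi_i:=g_i^{-1}\dot\gamma_\xi(s_i)\longrightarrow\xi.$$
Fix such a $\xi$, and write $\gamma=\gamma_\xi$.

*Step 3: linearize the relations along $\gamma$.* Let $\mathcal P=E^3\oplus(E\otimes E)$. For a unit vector $\eta$, let $I_\eta\subset\mathcal P$ be the subspace of those $(f_0,f_1,f_2,\sum_kh_k\otimes\tilde h_k)$ for which
$$f_0+f_1'+tf_2'+\sum_k\langle\nabla h_k,\nabla\tilde h_k\rangle=0\quad\text{along }\gamma_\eta(t).$$
The algebraic group $\Gamma\times\mathbb R$, with $\mathbb R$ the additive group, acts on $\mathcal P$ by
$$(A,s)(f_0,f_1,f_2,B)=\bigl(Af_0,\ Af_1+sAf_2,\ Af_2,\ (A\otimes A)B\bigr).$$
Since $\gamma_{\xi_i}(t)=g_i^{-1}\gamma(t+s_i)$, we have $I_{\xi_i}=(\rho(g_i),s_i)I_\xi$.

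These subspaces all have the same dimension, and limits of their elements lie in $I_\xi$. Hence $I_{\xi_i}\to I_\xi$ in the Grassmannian. Let $\Sigma$ be the stabilizer of $I_\xi$, an algebraic subgroup. By (F2),
$$(\rho(g_i),s_i)=\epsilon_i\beta_i,\qquad\epsilon_i\to1,\quad\beta_i\in\Sigma.\tag{8}$$

*Step 4: shift time in the relation.* For large $i$, the $\mathbb R$-coordinate $\tau$ of $\beta_i$ is nonzero. By (F3), $\Sigma$ contains $(1+\tau\nu,\tau)$ for some $\nu\in\mathfrak n$. Its powers are $(1+\sigma\nu,\sigma)$ with $\sigma\in\tau\mathbb Z$.

Equation (7) says that $(-u,0,u,\ell\otimes\ell)\in I_\xi$. With $b=\nu u\in E_b$, applying these powers gives
$$(t+\sigma)(u+\sigma b)'-(u+\sigma b)+|\nabla\ell+\sigma\nabla(\nu\ell)|^2=0$$
along $\gamma$. This polynomial in $\sigma$ has infinitely many roots, so its coefficients vanish:
$$b'=-|\nabla(\nu\ell)|^2,\qquad u'-b+tb'+2\langle\nabla\ell,\nabla(\nu\ell)\rangle=0.\tag{9}$$

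*Step 5: use monotonicity.* By (9), the bounded function $b\circ\gamma$ is nonincreasing. Let $c$ be its limit at $+\infty$.

The space $J=\{f\in E_b:f\circ\gamma=0\}$ is $\Sigma$-invariant. Pass to a subsequence along which $\rho(g_i)|_{E_b}$ converges to an orthogonal map $R$. By (8), $RJ=J$. For every $t$,
$$\bigl(\rho(g_i)(b-c)\bigr)(\gamma_{\xi_i}(t))=b(\gamma(t+s_i))-c\longrightarrow0.$$
Thus $R(b-c)\in J$, and so $b-c\in J$. Now (9) gives $\nabla(\nu\ell)=0$ and $u'=c$ along $\gamma$. Then (7) gives $|\nabla\ell|^2=u(o)$ along $\gamma$.

*Step 6: conclude.* The recurrent directions are dense, and every point lies on a geodesic from $\bar o$. So $|\nabla\ell|^2=u(o)$ on $\bar{\mathcal Z}$, and hence on $\mathcal Z$.

By (7), the smooth function $(u-u(o))\circ\exp_o$ is homogeneous of degree one, so it is linear. Thus $V^2F\in E_o+\mathbb R$ for every $V\in\mathfrak l$. Polarizing, and using $[V,V']F\in E_o$, gives $VV'F\in E_o+\mathbb R$ for all $V,V'\in\mathfrak l$. Invariance follows from (6). $\square$

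### C.5. Constructing an Affine Function

Fix $V\in\mathfrak l$. Consider the analytic functions on the normal ball that lie in some finite-dimensional $V$-invariant space. They include $\mathbb RF+\mathfrak gF+E$, because $VWF=[V,W]F+WVF$.

The nilpotent part $V_{\rm n}$ of $V$ is well defined on these functions. The Jordan decomposition commutes with tensor products and equivariant linear maps. Therefore $V_{\rm n}$ obeys the Leibniz rule both for products and for $\langle\nabla\cdot,\nabla\cdot\rangle$, and
$$V_{\rm n}(Wf)=W'f+W(V_{\rm n}f),\qquad W':=(\operatorname{ad}V)_{\rm n}W\in\mathfrak g,\tag{10}$$
for every $W\in\mathfrak g$.

**Lemma C.4** (Nilpotent Parts Are Translations). *Let $v=(v_1,\dots,v_n)$ be normal coordinates at $o$. For each $V\in\mathfrak l$ there is $Y\in D$ such that $V_{\rm n}F=\langle Y,v\rangle$ and $V_{\rm n}v=Y$.*

*Proof.* The function $a=V_{\rm n}F$ lies in $E$, because $V$ acts as zero on $(\mathbb RF+E)/E$. Applying $V_{\rm n}$ to $|\nabla F|^2=2F$ gives $\langle\nabla a,\nabla F\rangle=a$. This is Euler's identity in normal coordinates, so $a=\langle Y,v\rangle\in E_o$ for some $Y\in D$.

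By Lemmas C.2 and C.3, $V_{\rm n}a\in E_b\cap(E_o+\mathbb R)=\mathbb R$. Applying $V_{\rm n}$ to Euler's identity then gives $V_{\rm n}a=|\nabla a|^2=|Y|^2$.

The coordinates $v_i$ belong to $\mathfrak gF$, and $e^{sV_{\rm n}}$ is multiplicative. From $|v|^2=2F$ we obtain
$$|e^{sV_{\rm n}}v|^2=|v|^2+2s\langle Y,v\rangle+s^2|Y|^2.$$
At each point, $e^{sV_{\rm n}}v$ is a real vector polynomial in $s$. It must have degree at most one, and $|V_{\rm n}v|=|Y|$. Also $\langle Y,V_{\rm n}v\rangle=V_{\rm n}a=|Y|^2$. Hence $|V_{\rm n}v-Y|^2=0$. $\square$

**Proof of Theorem 4.1, parts 2 and 3.** Put
$$T=\operatorname{span}\{V_{\rm n}F:V\in\mathfrak l\}\subset E_o.$$

*Every element of $T$ is affine.* Let $a=V_{\rm n}F$ and $W\in\mathfrak g$. The function $WF$ is a linear form in $v$, so $V_{\rm n}(WF)$ is constant by Lemma C.4. By (10),
$$Wa=\text{const}-W'F.$$
Thus $W'F\in E$, and $W'\in\mathfrak l$ by (6).

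On $E$, equation (10) gives $W'=[V_{\rm n},W]\in\mathfrak n$. So $W'$ is nilpotent on $\mathbb RF+E$, and $W'F=W'_{\rm n}F\in T$. Hence $T+\mathbb R$ is $\mathfrak g$-invariant, and therefore $G$-invariant. All its elements have zero Hessian at $o$. By transitivity they have zero Hessian everywhere.

*The space $T$ is nonzero.* Suppose $T=0$. By Lemma C.4, every $V\in\mathfrak l$ is then semisimple on $E_o+\mathbb R$, and its spectrum there is imaginary. By (F1), the constants have an $\mathfrak l$-invariant complement. Any complement has the form
$$C=\{f\in E_o+\mathbb R:f(o)=\langle w,\nabla f(o)\rangle\}$$
for some $w\in D$.

Write $w=\lambda X$ with $0\ne X\in D$, allowing $\lambda=0$. Choose $f\in C$ and $V\in\mathfrak l$ with $\nabla f(o)=V(o)=X$. Since $Vf\in C$ and $|\nabla f|$ is constant,
$$|X|^2=(Vf)(o)=\lambda\langle\nabla f,\nabla Vf\rangle(o)=\tfrac\lambda2\,\bigl(V|\nabla f|^2\bigr)(o)=0,$$
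a contradiction.

So $T$ contains a nonzero affine function. It vanishes at $o$, so it is not constant, and $e(\mathcal Z)\ge1$. $\square$
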